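# A Sharp Zipf Threshold for the Worst-Case Convergence of Low-Rank Spectral Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms for hidden Markov models (HMMs) are normally run below the true rank of the process, which may be infinite. Given exact statistics, one would hope that their predictions at least converge as the model rank grows. We determine when this is guaranteed for the standard trigram algorithm. Fix a sequence length $t$ and a state distribution $\pi_1\ge\pi_2\ge\cdots>0$. The $L_1$ error tends to zero for every stationary HMM with this distribution and a well-conditioned observation matrix if and only if $\pi_i=o(i^{-(t+3)/2})$. For each Zipf law with exponent between $1$ and $(t+3)/2$, we construct a fully observed, reversible, nearly independent chain whose singular values decay exponentially, but whose error *grows* exponentially with the rank. On this chain the error of ridge regularization also diverges as the penalty vanishes. Whitening is no general remedy: for $t\ge4$ it can give unbounded error under every infinitely supported $\pi$.

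## 1 INTRODUCTION

Spectral learning estimates a model with hidden state from a singular value decomposition (SVD) of observable statistics. When the model rank equals the true rank, it is consistent under mild conditions [Hsu et al., 2012, Siddiqi et al., 2010]. In applications the true rank is usually out of reach, and the SVD is truncated.

Kulesza et al. [2014] studied the cost of this truncation. They exhibited two causes of large errors: a non-stationary initial distribution and an ill-conditioned observation matrix. With both excluded, they bounded the $L_1$ error by a multiple of the largest omitted singular value. Their motivation was that real processes can have unbounded rank. However, the multiplier grows with the number of states, so the bound says nothing when that number is infinite.

Later guarantees change both the statistics and the loss. Kulesza et al. [2015] bound a weighted loss when sufficiently large sets of tests and histories are used. Balle et al. [2019] bound an $\ell_2$ error using the SVD of the infinite Hankel matrix. For $L_1$ error, Hsu et al. [2012] allow a process that is only close to a finite HMM, but the distance must be small compared with that HMM's least nonzero singular value. None of these results says whether, for a fixed process, raising the rank eventually gives accurate predictions.

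We show that it need not, and that a third cause is responsible: a long tail of rare states. We find the exact condition on the state distribution under which convergence holds for all stationary, well-conditioned HMMs. For a Zipf law $\pi_i\propto i^{-\alpha}$ and sequences of length $t$, the condition is $\alpha>(t+3)/2$. Every Zipf law therefore admits failure at some fixed length. When $\alpha<2$, even the predicted distribution of a single symbol can diverge.

The failure is severe. Below the threshold there is one chain on which the error tends to infinity along the entire sequence of ranks. This chain is fully observed and reversible, and it can be made to draw its next state independently of the past 99% of the time. We also show that neither ridge regularization nor whitening restores a general guarantee. For finite HMMs, our analysis improves the bound of Kulesza et al. [2014] to one that is asymptotically tight within a factor of ten.

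Our constructions place increasingly bad finite blocks at decreasing scales, a device familiar from divergent Fourier series [Zygmund, 1959]. Jeong and Townsend [2024] show that the singular expansion of a continuous kernel can fail to converge pointwise. Here the kernel must be a probability distribution with prescribed marginals, and the question is which marginals permit divergence.

## 2 BACKGROUND

We allow countably many states and symbols. An HMM has a column-stochastic transition matrix $T$, a column-stochastic observation matrix $O$, and an initial distribution $\pi$. We always assume stationarity, $T\pi=\pi$, and order the states so that $\pi_1\ge\pi_2\ge\cdots>0$. Define

$$\tau(m)=\sum_{i>m}\pi_i,\qquad \sigma_{\min}(O)=\inf_{0\ne v\in\ell_1}\frac{\|Ov\|_2}{\|v\|_2}\le1 .$$

We call $O$ *well-conditioned* if $\sigma_{\min}(O)>0$.

Let $D_\pi=\operatorname{diag}(\pi)$, $D_x=\operatorname{diag}(O_{x\cdot})$ and $A_x=TD_x$, so that $\Pr(x_1,\dots,x_t)=\mathbf 1^\top A_{x_t}\cdots A_{x_1}\pi$. The matrix $J=TD_\pi$ has row sums and column sums $\pi$. The learner receives the exact unigram, bigram and trigram probabilities

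$$P_1=O\pi,\qquad P=P_{21}=OJO^\top,\qquad P_{3x1}=OA_xJO^\top .$$

The entries of $P$ sum to one, so $P$ is compact on $\ell_2$ and has an SVD $\sum_i\sigma_iu_iv_i^\top$. The rank-$k$ algorithm takes $U=[u_1\cdots u_k]$ and computes

$$\boldsymbol b_1=U^\top P_1,\qquad \boldsymbol b_\infty^\top=P_1^\top(U^\top P)^+,\qquad B_x=U^\top P_{3x1}(U^\top P)^+ .$$

Ties are broken arbitrarily, and zero singular values are never retained. The prediction $\boldsymbol b_\infty^\top B_{x_t}\cdots B_{x_1}\boldsymbol b_1$ equals

$$\widehat{\Pr}(x_1,\dots,x_t)=P_1^\top G\,P_{3x_t1}\,G\cdots P_{3x_11}\,G\,P_1,\qquad G=\sum_{i\le k}\sigma_i^{-1}v_iu_i^\top. \tag{1}$$

We study the error

$$\mathcal E_t(k)=\sum_{x_1,\dots,x_t}\left|\widehat{\Pr}(x_1,\dots,x_t)-\Pr(x_1,\dots,x_t)\right| .$$

For a finite HMM with $m\ge4$ states and $c=\sqrt m/\sigma_{\min}(O)$, Theorem 1 of Kulesza et al. [2014] gives

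$$\mathcal E_t(k)\le\sqrt m\,c^{t+3}\sigma_{k+1}. \tag{2}$$

We also consider soft truncation. A *filter* is a nondecreasing function $f:[0,1]\to[0,1]$ with $f(\sigma)=O(\sigma)$. It defines a model through Equation (1) with $G=\sum_if(\sigma_i)\sigma_i^{-1}v_iu_i^\top$. Ridge regression corresponds to $f(\sigma)=\sigma^2/(\sigma^2+\lambda)$. Rank-$k$ truncation is a filter whenever $\sigma_k>\sigma_{k+1}$.

If the observations themselves form a Markov chain with stationary distribution $p$, then $P_{3x1}=Pe_xe_x^\top P/p_x$, and Equation (1) becomes

$$\widehat{\Pr}(x_1,\dots,x_t)=\frac{[p^\top GP]_{x_t}\,[PGp]_{x_1}\prod_{i<t}[PGP]_{x_{i+1}x_i}}{\prod_{i\le t}p_{x_i}} . \tag{3}$$

We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ eventually lies between two positive constants.

## 3 CHALLENGES FROM RARE STATES

The SVD measures vectors in $\ell_2$, while predictions are judged in $\ell_1$. Two examples show how rare states exploit the difference.

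**First example.** Consider the fully observed random walk on a star with $N$ leaves. Let $h$ be the basis vector of the hub, and let $g$ be the unit vector that is constant and positive on the leaves. Then

$$P=\frac{hg^\top+gh^\top}{2\sqrt N},\qquad \sigma_1=\sigma_2=\frac1{2\sqrt N}.$$

Break the tie with a self-loop at the hub, and let its probability tend to zero. The leading singular vector tends to $(h+g)/\sqrt2$. In this limit, the rank-one model has

$$[PGp]_x=[p^\top GP]_x\ge\frac1{4\sqrt N},\qquad [PGP]_{xy}=\frac1{4N^{3/2}}$$

for leaves $x,y$. Since $p_x=1/(2N)$, Equation (3) gives the sequences consisting only of leaves a total weight of at least

$$\tfrac12\left(\sqrt N/2\right)^{t+1}. \tag{4}$$

Their true probability is at most $1/2$. The learner has merged the hub with the leaves, and each of its $t+1$ projections multiplies the mass by about $\sqrt N/2$.

**Second example.** Following Kulesza et al. [2014], add an isolated dummy state. Give it most of the probability, leaving a total of $\mu$ on the leaves. At rank two, the weight in Equation (4) becomes $\mu(\sqrt N/2)^{t+1}$. A Zipf tail contains groups of $N$ comparable states with $\mu\asymp N^{1-\alpha}$, which suggests an error of order $N^{(t+3)/2-\alpha}$.

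To make this a theorem, we must fit infinitely many stars into one rapidly mixing chain with a prescribed $\pi$. We must also show that no other HMM does worse.

## 4 ERROR BOUNDS

For $0<\eta<1$, call a chain *$\eta$-nearly independent* if it is reversible with respect to $\pi$ and $T_{ij}\ge(1-\eta)\pi_i$ for all $i,j$. At each step, such a chain restarts from $\pi$ with probability $1-\eta$. Our main result is the following.

**Theorem 1.** *Fix $t\ge1$, $0<\gamma\le1$, and a distribution $\pi_1\ge\pi_2\ge\cdots>0$ on infinitely many states. Let*

$$L=\limsup_{i\to\infty}\ i^{(t+3)/2}\pi_i\in[0,\infty].$$

*(a) Every HMM with stationary distribution $\pi$ and $\sigma_{\min}(O)\ge\gamma$ satisfies*

$$\limsup_{k\to\infty}\mathcal E_t(k)\le18\cdot2^t\,\gamma^{-(t+1)}L .$$

*(b) For every $\eta\in(0,1)$, some such HMM has an $\eta$-nearly independent hidden chain and satisfies*

$$\limsup_{k\to\infty}\mathcal E_t(k)\ge c_t\,\eta^{t+1}\gamma^{-(t+1)}L,$$

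*where $c_t>0$ depends only on $t$. If $\gamma=1$, it has $O=I$. Given any positive numbers $\epsilon_k$, it can be chosen with $\sigma_k\le\epsilon_k$ for all $k\ge2$.*

Convergence is therefore guaranteed exactly when $L=0$. When $L=\infty$, no rate of decay of the singular values ensures even a bounded error. Good low-rank models nevertheless exist: deleting all but the first $k$ hidden states gives a $k$-dimensional model with error at most $(t+1)\tau(k)$.

Theorem 1 leaves open whether a careful choice of ranks could avoid the problem. For Zipf laws it cannot.

**Theorem 2.** *Let $\pi_i\asymp i^{-\alpha}$ with $\alpha>1$, and let $\eta\in(0,1)$. There is an $\eta$-nearly independent chain with stationary distribution $\pi$ and $O=I$ such that, for every fixed $t\ge1$, as $k\to\infty$,*

$$\sigma_k\asymp2^{-(2\alpha-1)k/4},\qquad \mathcal E_t(k)\asymp2^{(t+3-2\alpha)k/4}.$$

*If $\alpha<(t+3)/2$, the error on this chain also tends to infinity along every sequence of filters converging pointwise to $1$ on $(0,1]$.*

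The same analysis determines how far Equation (2) can be improved.

**Corollary 1.** *For a stationary, well-conditioned HMM with $4\le m<\infty$ states and $c=\sqrt m/\sigma_{\min}(O)$,*

$$\mathcal E_t(k)\le5\,c^2\left(\frac{1+c}2\right)^t\sigma_{k+1}.$$

*For any fixed $t$ and any fixed integer value of $\sigma_{\min}^{-2}(O)$, the bound fails for large $m$ if $5$ is replaced by a constant below $1/2$.*

The proofs rest on three lemmas. The first builds on the operator form of the predictions in Kulesza et al. [2014, Lemma 1]. The new observation is that this operator cannot move much mass onto states that are very rare compared with $\sigma_k$.

**Lemma 1.** *Suppose $\sigma_{\min}(O)\ge\gamma>0$ and $\sigma_k>0$. With $G$ as in Equation (1), let $M=JO^\top GO$ and $M'=J^\top O^\top G^\top O$. Then*

$$\widehat{\Pr}(x_1,\dots,x_t)=\mathbf 1^\top MA_{x_t}M\cdots A_{x_1}M\pi. \tag{5}$$

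*For every integer $m\ge1$, both $M$ and $M'$ have $\ell_1\to\ell_1$ norm at most*

$$\Lambda=\frac{1+c}2+\frac{\tau(m)}{\sigma_k},\qquad\text{where } c=\frac{\sqrt m}\gamma .$$

*Proof.* Equation (5) follows from Equation (1) on substituting the statistics and using $P_1^\top=\mathbf 1^\top JO^\top$.

Let $\|v\|_1=1$, so that $\|Ov\|_2\le1$. Since $OM=PGO=UU^\top O$,

$$O(2Mv-v)=(2UU^\top-I)Ov .$$

The matrix $2UU^\top-I$ is an isometry, so $\|2Mv-v\|_2\le1/\gamma$. The first $m$ coordinates of $Mv$ therefore have absolute sum at most $(1+c)/2$.

For the remaining coordinates, note that $\|O^\top GOv\|_\infty\le\|GOv\|_2\le1/\sigma_k$. Row $i$ of $J$ is nonnegative and sums to $\pi_i$, so $|[Mv]_i|\le\pi_i/\sigma_k$. Summing over $i>m$ gives the bound for $M$.

The argument for $M'$ is identical, with right singular vectors and column sums. □

The second lemma replaces the number of states by an effective number, determined by the tail of $\pi$. It uses a telescoping argument in the manner of Hsu et al. [2012], together with the use of stationarity in Kulesza et al. [2014, Lemma 2].

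**Lemma 2.** *In the setting of Lemma 1, for every $m\ge1$,*

$$\mathcal E_t(k)\le\Lambda^t\left(c^2\sigma_{k+1}+4\Lambda\tau(m)\right)+\left(\sqrt m\,c^2\sigma_{k+1}+4\Lambda\tau(m)\right)\sum_{l=0}^{t-1}\Lambda^l. \tag{6}$$

*In particular, if $m_k$ is the least $m\ge1$ with $\tau(m)\le\sigma_k\sqrt m/\gamma$, then*

$$\mathcal E_t(k)\le18\cdot2^t\left(\sqrt{m_k}/\gamma\right)^{t+2}\sigma_k. \tag{7}$$

*Proof.* Let $R=J-MJ$. Column $j$ of $R$ has $\ell_1$ norm at most $(1+\Lambda)\pi_j\le2\Lambda\pi_j$. Since $R^\top=J^\top-M'J^\top$, the same holds for row $j$. The entries outside the leading $m\times m$ block thus have absolute sum at most $4\Lambda\tau(m)$.

The matrix $ORO^\top=P-UU^\top P$ has spectral norm $\sigma_{k+1}$. Both $R$ and $R^\top$ map bounded vectors into $\ell_1$. The definition of $\sigma_{\min}(O)$ therefore gives $\|RO^\top\|_2\le\sigma_{k+1}/\gamma$, and then, after transposing, $\|R\|_2\le\sigma_{k+1}/\gamma^2$. Applying Cauchy–Schwarz on the leading block, we obtain

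$$\|R\mathbf 1\|_1\le c^2\sigma_{k+1}+4\Lambda\tau(m),\qquad \sum_{i,j}|R_{ij}|\le\sqrt m\,c^2\sigma_{k+1}+4\Lambda\tau(m). \tag{8}$$

Now replace the $t+1$ copies of $M$ in Equation (5) by $I$, one at a time from the right. The first replacement introduces the error vector $(I-M)\pi=R\mathbf 1$. The replacement following $A_{x_l}$ introduces

$$(I-M)A_{x_l}\cdots A_{x_1}\pi=RD_\pi^{-1}\left(D_{x_l}A_{x_{l-1}}\cdots A_{x_1}\pi\right).$$

The vectors in parentheses are nonnegative, and by stationarity they sum to $\pi$ over $x_1,\dots,x_l$. These error vectors therefore have total $\ell_1$ norm at most $\sum_{i,j}|R_{ij}|$. Each subsequent step satisfies $\sum_x\|MA_xv\|_1\le\Lambda\|v\|_1$. Hence

$$\mathcal E_t(k)\le\Lambda^t\|R\mathbf 1\|_1+\sum_{l=0}^{t-1}\Lambda^l\sum_{i,j}|R_{ij}|, \tag{9}$$

and Equation (6) follows from Equation (8).

At $m=m_k$ we have $\tau(m)\le c\sigma_k$, $\Lambda\le2c$ and $1\le\sqrt m\le c$. The two terms of Equation (6) are then at most $(2c)^t\cdot9c^2\sigma_k$ and $9c^3\sigma_k\cdot2(2c)^{t-1}$. Their sum is the bound in Equation (7). □

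The third lemma plants stars in a nearly independent chain. Each star has a hub $a$, a set of leaves $C$, and two more frequent auxiliary symbols $b,b'$. Small corrections at $b$ and $b'$ make the star exactly orthogonal to the rest of the process, while preserving the prescribed marginals.

**Lemma 3.** *Let $p>0$ be a distribution on a countable set, and fix $\eta\in(0,1)$, $\theta=\eta/4$ and $r>1$. Let the nonempty finite sets $C_j$ and the singletons $\{a_j\},\{b_j\},\{b'_j\}$, for $j\ge1$, be pairwise disjoint. Write*

$$\mu_j=\sum_{x\in C_j}p_x,\qquad \rho_j=\Big(\sum_{x\in C_j}p_x^2\Big)^{1/2},$$

*and suppose that*

$$\mu_j=o(p_{a_j}),\qquad p_{a_j}=o\left(\min(p_{b_j},p_{b'_j})^2\right). \tag{10}$$

*There are numbers $s_j\sim\theta\rho_j$ such that, for every sufficiently large $j_0$, some fully observed $\eta$-nearly independent chain with stationary distribution $p$ has the following properties.*

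*(i) The nonzero singular values of $P$ are a simple largest value and the pairs $rs_j,\ s_j/r$ for $j\ge j_0$.*

*(ii) Equally probable symbols in the same $C_j$ have identical rows and identical columns in $P$.*

*(iii) For any filter $f$, any $t\ge1$ and any $j\ge j_0$, the total predicted weight of the sequences in $C_j^t$ satisfies*

$$\widehat{\Pr}(C_j^t)\ge\mu_j\left(\frac{\theta\Delta_j}{4r}\cdot\frac{\mu_j}{\rho_j}\right)^{t+1},\qquad \Delta_j=f(rs_j)-f(s_j/r). \tag{11}$$

*The same holds with $\Delta_j=1$ for any rank-$k$ truncation with $s_j/r<\sigma_k<rs_j$.*

*Proof.* We first build one star. We suppress the index $j$, and all asymptotics are as $j\to\infty$. Let $p_C$ be $p$ restricted to $C$, and set

$$\beta=\frac{(1-\theta)\rho^2}{p_b},\qquad \nu=\sqrt{\rho^2+\beta^2},\qquad g=\frac{p_C-\beta e_b}{\nu}.$$

Since $\rho\le\mu=o(p_b)$, we have $\beta=o(\rho)$ and $\nu\sim\rho$. Thus

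$$g^\top p=\theta\rho^2/\nu\sim\theta\rho,\qquad g^\top\mathbf 1\sim\mu/\rho .$$

For $0\le\phi\le\arctan(p_a/p_{b'})$, put

$$h=\cos\phi\,e_a-\sin\phi\,e_{b'},\qquad s=\frac{g^\top p}{h^\top\mathbf 1},\qquad \kappa=r-\frac1r .$$

Uniformly in $\phi$, we have $h^\top\mathbf 1\to1$ and $s\sim\theta\rho$. We choose $\phi$ so that

$$h^\top p=s\left(g^\top\mathbf 1+\kappa\,h^\top\mathbf 1\right). \tag{12}$$

This is possible for large $j$ by continuity. The left side runs from $p_a$ to $0$, while the right side lies between $(1-o(1))\theta\mu$ and $O(\mu)=o(p_a)$.

The vectors $g,h$ are orthonormal. Define

$$S=s\left(\kappa hh^\top+hg^\top+gh^\top\right).$$

By Equation (12) and the definition of $s$,

$$S\mathbf 1=(h^\top p)h+(g^\top p)g,$$

which is the orthogonal projection of $p$ onto the span of $g$ and $h$.

We now assemble the chain. Let

$$z=p-\sum_{j\ge j_0}S_j\mathbf 1,\qquad P=\frac{zz^\top}{\mathbf 1^\top z}+\sum_{j\ge j_0}S_j .$$

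The stars have disjoint supports, so $z$ is orthogonal to every $g_j$ and $h_j$ with $j\ge j_0$. The matrix $P$ is symmetric, and $P\mathbf 1=p$.

To check positivity, note that $0\le[S\mathbf 1]_x\le\theta p_x$ on $C$, and that the entries of $S\mathbf 1$ at $a,b,b'$ are $O(\mu)$. For large $j_0$ it follows that $|z-p|\le\theta p$ entrywise. The first term of $P$ is therefore at least $(1-3\theta)pp^\top$ entrywise.

Up to symmetry, $S$ can be negative only at $(a,b')$, at $(a,b)$, and at $(x,b')$ for $x\in C$. Divided by the corresponding entries of $pp^\top$, these entries have magnitudes

$$O\!\left(\frac{\rho}{p_{b'}^2}\right),\qquad O\!\left(\frac{\rho^2}{p_ap_b^2}\right),\qquad O\!\left(\frac{p_a}{p_{b'}^2}\right).$$

All three tend to zero by Equation (10). For large $j_0$ we conclude that $P\ge(1-\eta)pp^\top$ entrywise. Hence $T=PD_p^{-1}$ is an $\eta$-nearly independent chain with stationary distribution $p$.

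The matrix $S$ has eigenvalue $rs$ on $u=(rh+g)/\sqrt{1+r^2}$, and eigenvalue $-s/r$ on $h-rg$. The eigenvalue of $P$ on $z$ is at least $(1-3\theta)\|p\|_2^2$, which exceeds every $rs_j$ with $j\ge j_0$ when $j_0$ is large. This proves (i). Property (ii) holds because $z$ and $g$ are both proportional to $p$ on $C$.

For (iii), only $z$ and the two eigenvectors of $S$ contribute to entries indexed by $C$. Let $f_0=f(\sigma_1)$, $f_-=f(s/r)$ and $w=\theta\Delta\mu/(4r\rho)$. For $x,y\in C$ we have $S_{xy}=0$, so

$$[PGp]_x=[p^\top GP]_x=f_0z_x+f_-(g^\top p)g_x+\Delta(u^\top p)u_x\ge wp_x,$$

$$[PGP]_{xy}=f_0\frac{z_xz_y}{\mathbf 1^\top z}+\Delta\,rs\,u_xu_y\ge\frac{w\,p_xp_y}{\mu}.$$

Every term in these sums is nonnegative. In each line we kept the last term and used $r/(1+r^2)\ge1/(2r)$, together with $h^\top p/\nu\ge\theta\mu/(2\rho)$ and $s/\nu^2\ge\theta/(2\rho)$, which hold for large $j_0$.

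By Equation (3), each sequence in $C^t$ has predicted weight at least $w^{t+1}\mu^{1-t}\prod_ip_{x_i}$. Summing gives Equation (11).

Finally, suppose $s/r<\sigma_k<rs$. The singular vectors with value $\sigma_k$ are then combinations of vectors from other stars, and they vanish on $C$. The calculation applies however ties are broken. □

We can now prove the three results.

*Proof of Theorem 1.* (a) If $P$ has finite rank, then at that rank $R=0$, and the error is zero by Equation (9).

Otherwise $\sigma_k\to0$ through positive values, and so $m_k\to\infty$. By minimality, $\sigma_k<\gamma\tau(m_k-1)/\sqrt{m_k-1}$ for large $k$. Equation (7) gives

$$\limsup_k\mathcal E_t(k)\le18\cdot2^t\gamma^{-(t+1)}\limsup_m\,m^{(t+1)/2}\tau(m).$$

Comparing the tail sum with an integral bounds the last limit superior by $2L/(t+1)\le L$.

(b) If $L=0$, the independent chain with $O=I$ suffices. Suppose $L>0$. Put

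$$\xi=(t+3)/2,\qquad Y_l=\{i:2^{-l-1}<\pi_i\le2^{-l}\},\qquad N_l=|Y_l| .$$

If $2^{-l}N_l^\xi\le A$ for all large $l$, then each $i\in Y_l$ satisfies

$$i\le\sum_{l'\le l}N_{l'}\le O(1)+\frac{(A2^l)^{1/\xi}}{1-2^{-1/\xi}},$$

and hence $L\le A(1-2^{-1/\xi})^{-\xi}$. Consequently there is a sequence of nonempty levels along which

$$\lim 2^{-l}N_l^\xi\ge(1-2^{-1/\xi})^\xi L, \tag{13}$$

where the limit may be infinite.

For $j=1,2,\dots$, choose two unused states $b_j,b'_j$. Next choose an unused state $a_j$ with $\pi_{a_j}\le\min(\pi_{b_j},\pi_{b'_j})^2/j$. Then choose an unused level $Y_{l_j}$ from the sequence, with total mass $\mu_j\le\pi_{a_j}/j$. This level may lie as far out as we wish.

Let $d=\lfloor\gamma^{-2}\rfloor$. Each state in a chosen level emits one of $d$ private symbols uniformly at random. Every other state emits a single private symbol. Then $\sigma_{\min}(O)=d^{-1/2}\ge\gamma$.

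Apply Lemma 3 with $p=O\pi$ and $r=2$, taking $C_j$ to be the symbols of $Y_{l_j}$. By (ii), the resulting chain on symbols is the output of an HMM with this $O$. Its hidden chain is obtained by merging the symbols of each state, and is again $\eta$-nearly independent.

Choose the levels far enough out that $\rho_{j+1}\le\rho_j/10$ and $\rho_j\le\min(\epsilon_2,\dots,\epsilon_{2j+1})$. For large $j_0$, we have $2s_{j+1}<s_j/2$ and $2s_j\le\rho_j$ for all $j\ge j_0$. Thus $\sigma_k\le\epsilon_k$ for $k\ge2$, and each pair $2s_j,\ s_j/2$ is separated by a rank $k_j$, with $k_j\to\infty$.

For $l=l_j$ we have $\mu_j\ge2^{-l-1}N_l$ and $\rho_j^2\le2^{-l}\mu_j/d$. Therefore

$$(\mu_j/\rho_j)^2\ge dN_l/2\ge N_l/(4\gamma^2).$$

The true probability of $C_j^t$ is at most $\mu_j$, so Equation (11) gives

$$\mathcal E_t(k_j)\ge\frac12\left(\frac{\eta}{64\gamma}\right)^{t+1}2^{-l}N_l^\xi-\mu_j .$$

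Since $\mu_j\to0$, Equation (13) completes the proof. □

*Proof of Theorem 2.* We make the pairs of singular values overlap, so that every large rank separates some pair. Apply Lemma 3 with $p=\pi$, taking $C_j$ to be the even integers in $(2^j,2^{j+1}]$ and

$$b_j=6j+1,\qquad b'_j=6j+3,\qquad a_j=6j^3+5 .$$

Then $\mu_j\asymp2^{(1-\alpha)j}$ and $\rho_j\asymp2^{(1/2-\alpha)j}$, and Equation (10) holds. Choose $r>1$ with $r^2\ge2\sup_j\rho_j/\rho_{j+1}$. For large $j_0$,

$$s_j/r<rs_{j+1}\qquad(j\ge j_0). \tag{14}$$

There are two singular values for each $j$, both of order $2^{(1/2-\alpha)j}$. Hence $\sigma_k\asymp2^{-(2\alpha-1)k/4}$.

Given a large $k$, let $j$ be the largest index with $rs_j>\sigma_k$. Equation (14) gives $s_j/r<\sigma_k<rs_j$, and so $j=k/2+O(1)$. By Equation (11), $\widehat{\Pr}(C_j^t)$ is at least a constant times

$$\mu_j2^{(t+1)j/2}\asymp2^{(t+3-2\alpha)k/4}. \tag{15}$$

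The true probability is at most $\mu_j$, which is of smaller order. This proves the lower bound on $\mathcal E_t(k)$.

For the upper bound, $\tau(m)\asymp m^{1-\alpha}$ gives $m_k\asymp\sigma_k^{-2/(2\alpha-1)}\asymp2^{k/2}$. Equation (7) then matches Equation (15).

Now suppose $\alpha<(t+3)/2$, and let $f_n\to1$ pointwise. Fix $i\ge j_0$. For all large $n$, monotonicity and Equation (14) give

$$\sum_{j\ge i}\Delta_j\ge\sum_{j\ge i}\big(f_n(rs_j)-f_n(rs_{j+1})\big)=f_n(rs_i)\ge\tfrac12 .$$

Since $\sum_{j\ge1}1/(4j^2)<1/2$, some $j\ge i$ has $\Delta_j\ge1/(4j^2)$. By Equation (11), the error of $f_n$ is at least

$$c'\inf_{j\ge i}\ j^{-2(t+1)}2^{(t+3-2\alpha)j/2}-1,$$

where $c'>0$ is independent of $i$ and $n$. This tends to infinity with $i$. □

*Proof of Corollary 1.* Apply Equation (6) with $\gamma=\sigma_{\min}(O)$ and $m$ equal to the number of states. Then $\tau(m)=0$ and $\Lambda=(1+c)/2$. Since $c\ge2$,

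$$\sqrt m\sum_{l<t}\Lambda^l\le\frac{2c}{c-1}\Lambda^t\le4\Lambda^t,$$

which proves the bound.

For tightness, take the first example with $N=d(m-1)$, and group the leaves into hidden states of $d$ symbols each. Then $\sigma_{\min}^{-2}(O)=d$, and $N\sim c^2$ as $m\to\infty$. With a sufficiently small self-loop, Equation (4) gives

$$\mathcal E_t(1)/\sigma_2\ge\left(\tfrac12-o(1)\right)c^2(c/2)^t .$$

For fixed $t$ we have $(c/2)^t\sim((1+c)/2)^t$, and the claim follows. □

## 5 WHITENING

The stars pair frequent symbols with rare ones, so it is natural to try rescaling by frequency. Canonical correlation methods [Stratos et al., 2014, Wu and Noé, 2020] decompose

$$Z=D^{-1/2}PD^{-1/2},\qquad D=\operatorname{diag}(P_1).$$

The whitened learner uses $G=D^{-1/2}Z_k^+D^{-1/2}$ in Equation (1), where $Z_k$ is the rank-$k$ truncation of $Z$.

Suppose $O=I$, and let $q_x=\sqrt{\pi_x}$. Then $q$ is a left and right singular vector of $Z$ with value one. When it is retained, Equation (3) reduces to

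$$\widehat{\Pr}(x_1,\dots,x_t)=q_{x_1}q_{x_t}\prod_{i<t}[Z_k]_{x_{i+1}x_i}. \tag{16}$$

For $t\le3$ the error is then at most $2\|q\|_1^2\,\sigma_{k+1}(Z)$. To see this for $t=3$, replace the two factors one at a time and apply Cauchy–Schwarz over the middle symbol. The shorter cases are immediate.

If $Z$ is compact, the condition $\sum_i\sqrt{\pi_i}<\infty$ therefore ensures convergence up to length three. From length four onward, no decay condition on an infinitely supported $\pi$ is enough.

**Theorem 3.** *For every distribution $\pi_1\ge\pi_2\ge\cdots>0$ on infinitely many states and every $\eta\in(0,1)$, there is an $\eta$-nearly independent chain with stationary distribution $\pi$, $O=I$ and $Z$ compact, on which the whitened learner has $\limsup_k\mathcal E_t(k)=\infty$ for every $t\ge4$.*

*Proof.* We partition the states into consecutive intervals $W_1,W_2,\dots$. Suppose $W_j$ begins at $a$, and set $\lambda_j=\eta4^{-j}\pi_a$. The length of $W_j$ will be $2N$, where $N\ge4$ is a power of two chosen below. Note that $\lambda_j$ does not depend on $N$.

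Let $C=\{a+1,a+3,\dots,a+2N-1\}$. The vectors

$$g^{(x)}=\frac{q_{x-1}e_x-q_xe_{x-1}}{\sqrt{\pi_{x-1}+\pi_x}},\qquad x\in C,$$

are orthonormal and orthogonal to $q$, and they satisfy $g^{(x)}_x\ge1/\sqrt2$. Let $H$ be a symmetric Hadamard matrix indexed by $C$, so that $H_{xy}=\pm1$ and $H^2=NI$. Then

$$K_j=\frac12\sum_{x,y\in C}\left[I+H/\sqrt N\right]_{xy}g^{(x)}g^{(y)\top}$$

is an orthogonal projection, and $|[K_j]_{xy}|\ge1/(4\sqrt N)$ for all $x,y\in C$.

Let $Q_j$ project onto the vectors supported on $W_j$ and orthogonal to $q$. Its range contains that of $K_j$. Define

$$Z=qq^\top+\sum_j\lambda_j(Q_j+\delta_jK_j).$$

We have $[Q_j]_{xy}\ge-q_xq_y/\pi_a$. For sufficiently small $\delta_j\in(0,1)$, it follows that $Z\ge(1-\eta)qq^\top$ entrywise. Also $Z$ is symmetric and $Zq=q$. Hence $P=D_\pi^{1/2}ZD_\pi^{1/2}$ defines an $\eta$-nearly independent chain with stationary distribution $\pi$.

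The nonzero eigenvalues of $Z$ are $1$ and the numbers $(1+\delta_j)\lambda_j$ and $\lambda_j$, each with finite multiplicity. Since $\lambda_{j+1}\le\lambda_j/4$, the operator $Z$ is compact. Let $k_j$ count the eigenvalues greater than $\lambda_j$. On $W_j\times W_j$,

$$Z_{k_j}=qq^\top+(1+\delta_j)\lambda_jK_j .$$

Let $C'$ consist of the last $N/2$ elements of $C$, all of which are at least $N$. A nonincreasing summable sequence satisfies $i\pi_i\to0$. For large $N$, we therefore have $q_x\le\lambda_j/(8\sqrt N)$ on $C'$, and so

$$|[Z_{k_j}]_{xy}|\ge\frac{\lambda_j}{8\sqrt N}\qquad(x\in C',\ y\in C).$$

Consider the sequences that begin and end at $a+1$ and otherwise stay in $C'$. By Equation (16), their predictions have absolute sum at least

$$\pi_{a+1}\left(\frac N2\right)^{t-2}\left(\frac{\lambda_j}{8\sqrt N}\right)^{t-1}=\frac{\pi_{a+1}\lambda_j^2}{128}\left(\frac{\lambda_j\sqrt N}{16}\right)^{t-3}.$$

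Choose $N$ large enough that this is at least $j$ when $t=4$. The base of the last power then exceeds one, so the same bound holds for every $t\ge4$. Thus $\mathcal E_t(k_j)\ge j-1$. □

## 6 DISCUSSION

Stationarity and a well-conditioned observation matrix control the truncation error when the number of states is fixed. With infinitely many states a tail condition is also needed, and each additional predicted symbol raises the required Zipf exponent by one half. This contrasts with the finite-rank analysis of Hsu et al. [2012], where any Zipf exponent above one for the symbols removes the dependence on vocabulary size. Word frequencies have exponents near one, so they lie outside the range in which convergence is guaranteed for word-level chains.

The divergence is not only a matter of normalization. Suppose that, in the divergent case of Theorem 2, we set negative predictions to zero and rescale the length-$t$ predictions to sum to one. The divisor is at most $1+\mathcal E_t(k)$. By Equation (15), the set $C_j^t$ still receives probability bounded away from zero, although its true probability tends to zero.

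Our lower bounds concern worst-case transitions, and they do not show that typical Zipfian data cause divergence. We have also assumed exact statistics, with single symbols as tests and histories. The corresponding thresholds for longer windows, and for learners that renormalize after every symbol, remain open.
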